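\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\probe}{\texttt{Probe}}
\newcommand{\ctrl}{\texttt{ProbeControl}}
\newcommand{\dtc}{\texttt{DaTaControl}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE \bf On-The-Fly Control of Unknown Control-Affine Systems: The Minimax Order of One-Step Suboptimality for Smooth Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
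\maketitle

\begin{abstract}
We study the control of an unknown control-affine system with $m$ inputs from one noisy trajectory. We assume known bounds on the vector field and on its Lipschitz constants, a compact convex input set, and a one-step cost that is convex and is smooth in the next state. Djeumou, Vinod, Goubault, Putot, and Topcu bounded the suboptimality of on-the-fly control by the width of a reachable-set enclosure, which depends on how exciting the data happen to be. We replace that bound with an a priori rate that needs no excitation assumption. Let $\dt$ be the time step, and let $\eta$ and $\bar\eta$ bound the noise on the state and on its derivative. Our controller, \ctrl{}, experiments only with inputs that its current model rates as nearly optimal. After $2(m+1)$ samples, every input that it applies has suboptimality $O(\dt^2+\min\{\dt\,\bar\eta,\eta\}+\eta^2)$, for small time steps and noise. In that regime, no deterministic controller has a better order in the worst case over systems and sampling times. With exact measurements the order is $\dt^2$, compared with $\dt^{3/2}$ from the known bounds for myopic control. For costs of small curvature, a variant whose computation is exponential in $m$ is optimal up to an absolute constant, including its dependence on $m$.
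\end{abstract}

\section{Introduction}

Suppose that a damaged vehicle must keep operating, and that the effect of one of its actuators weakens and then reverses as the state moves. A controller that has stopped using the actuator will miss the reversal. A controller that keeps testing it pays for each test. This paper determines how small the resulting loss can be made at every sampling time, when the only data come from the ongoing trajectory.

Our starting point is the algorithm \dtc{} of Djeumou, Vinod, Goubault, Putot, and Topcu~\cite{source}. It encloses the possible next states using data and Lipschitz bounds, and it optimizes a convex quadratic cost with the help of the enclosure. Its guarantee~\cite[Theorem~5]{source} is proportional to the width of the enclosure, for which the theorem gives no rate. Over a time step $\dt$, any input at all is within $O(\dt)$ of optimal. We give a noiseless example in which \dtc{}, with ties broken at an endpoint of the input interval, does no better than this order.

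We develop a controller, \ctrl{}, that works in cycles of $2(m+1)$ steps, where $m$ is the number of inputs. At the start of a cycle, it forms the set of inputs whose predicted cost is within a tolerance of the predicted minimum. It then applies an informative sequence of inputs from this set and fits a new model. The set may be very small, so the model may be poor far from it. However, convexity makes the cost of a distant input grow at least as fast as the model error does. The next set therefore still contains the true optimal inputs.

\noindent\textbf{Contributions.}
We assume known bounds on the vector field, its Lipschitz constants, and the noise. The cost is convex and is smooth in the next state, which covers the quadratic costs of~\cite{source}.

First, we prove that every input applied after the first cycle has suboptimality
\begin{equation}\label{eq:rate}
O\big(\dt^2+\min\{\dt\,\bar\eta,\eta\}+\eta^2\big)
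\end{equation}
for $\dt\le1$, where $\eta$ and $\bar\eta$ bound the noise on the state and on its derivative (Theorem~\ref{thm:main}). The bound concerns the cost actually incurred, includes the price of exploration, and has explicit constants. For costs that separate into an input term and a state term, it extends to any fixed planning horizon when $\dt$ is small.

Second, for small time steps and noise, we show that each term of~\eqref{eq:rate} is unavoidable for deterministic controllers, in the worst case over systems and sampling times (Theorem~\ref{thm:lower}). When the curvature of the cost is small, we determine the minimax value up to an absolute constant (Corollary~\ref{cor:minimax}). The three terms then carry the factors $m$, $\sqrt m$, and $1$. Attaining these factors uses a number of convex programs exponential in $m$, whereas $O(m^2\log(2m))$ programs per cycle suffice for~\eqref{eq:rate}.

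Finally, we show that~\eqref{eq:rate} is unattainable for deterministic controllers if the cost may be a nonconvex quadratic.

\noindent\textbf{Related work.}
Djeumou and Topcu~\cite{onetrial} extended~\cite{source} to longer horizons, Lipschitz costs, and polynomial dependence on the input. Their bound is again a width. Khattabi, Tacchi-B\'enard, and Olaru~\cite{khattabi} recently obtained convergent bounds on the optimal cost, assuming data that are exciting near every state. Vinod, Israel, and Topcu~\cite{vinod} proved matching bounds on the average regret when the value and the gradient of the unknown cost are observed. We observe no gradient, and we bound every step.

The closest a priori guarantee is that of myopic control, due to Ornik, Israel, and Topcu~\cite{ornik}. It is extended to noisy observations in~\cite{ge} and used for reachability tasks in~\cite{meng}. We take from it the idea of refitting an affine model over short cycles. Myopic control perturbs the input with a fixed amplitude $\delta$. With exact measurements, its loss in velocity is $O(\delta+\dt/\delta)$, so the best $\delta$ gives $O(\dt^{3/2})$ over one step. That guarantee allows nonconvex objectives. Our improvement to $\dt^2$ uses convexity to adapt the size and shape of the perturbations.

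Maximizing information subject to a bounded increase of the cost is an idea from dual control~\cite{rathousky}, and exploration adapted to local convex geometry appears in bandit optimization~\cite{ahr}. Our choice of inputs is an exchange method in the tradition of optimal design~\cite{fedorov,madan} and maximum entropy sampling~\cite{shewry}. It uses the determinant-doubling argument of~\cite{ak} and the greedy initialization of~\cite{betke}. The amplification of bounded errors by the square root of the dimension is known for static linear models~\cite{lsw}. Here we prove that a tolerance of the order~\eqref{eq:rate} sustains itself along the trajectory, and we construct a design that handles the noise and the variation of the dynamics together.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_1$ for the $1$-norm, $(x)_k$ for the $k$th component of $x$, and $s_+=\max\{s,0\}$. A \emph{convex body} is a compact convex set with nonempty interior.

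\subsection{One-Step Optimal Control}
Consider a system $\dot x=h(x,u)$ with state in $\cX\subseteq\R^n$ and input in a convex body $\cU\subset\R^m$. Let $t_i=i\dt$ and $x_i=x(t_i)$ for $i\geq0$. The input $u_i$ is held on $[t_i,t_{i+1})$, and the run may be finite or infinite. Let $y_i(u)$ be the state reached from $x_i$ in time $\dt$ under the constant input $u$. As in~\cite{source}, all trajectories under consideration, including these alternatives, are assumed to stay in $\cX$.

Given a cost $c(u,y)$ of the input and the next state, the optimal one-step cost and the \emph{suboptimality} at $t_i$ are
\begin{equation}\label{eq:onestep}
c_i^\star=\min_{u\in\cU}c(u,y_i(u)),\qquad r_i=c(u_i,x_{i+1})-c_i^\star .
\end{equation}
For a continuous map $a:\cU\to\R^n$, define the \emph{gap function}
\[
\Gamma[a](u)=c(u,a(u))-\min_{v\in\cU}c(v,a(v)).
\]
In this notation, $r_i=\Gamma[y_i](u_i)$.

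\subsection{The Width-Based Guarantee}
For a box $\cU$ and a convex quadratic cost, \dtc{} encloses $y_i(u)$ in two sets $\mathcal B_i+\mathcal A_i^\pm u$ with interval coefficients. By~\cite[Theorem~5]{source}, the optimal value $c_i$ of either of its two relaxed problems satisfies
\begin{equation}\label{eq:old}
|c_i^\star-c_i|\le\max_\pm K_\pm\big\|w(\mathcal B_i)+w(\mathcal A_i^\pm)|\cU|\big\|.
\end{equation}
Here $w$ is the interval width, $|\cU|$ is the vector of input bounds, and $K_\pm$ bound the gradient of the cost. The width $w(\mathcal A_i^\pm)$ includes $\dt$ times the uncertainty in the input matrix, and $w(\mathcal B_i)$ includes the state noise to the first power.

\subsection{Partial Colorings}
One of our lower bounds uses the following result.

\begin{lemma}[\textsc{Lovett and Meka}~\cite{lm}]\label{lem:lm}
Let $b_1,\dots,b_M\in\R^m$ and $\tau_1,\dots,\tau_M\ge0$ satisfy $\sum_j\exp(-\tau_j^2/16)\le m/16$. Then some $\sigma\in[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$ and satisfies $|\sigma^\top b_j|\le\tau_j\|b_j\|$ for all $j$.
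\end{lemma}

This is their main partial coloring lemma with starting point $0$. Their tolerance on the entries is sent to zero by compactness.

\section{Problem Statement}

We consider the control-affine system
\[
\dot x=h(x,u)=f(x)+G(x)u,
\]
with $f$ and $G$ unknown. We index the columns of $[f\ \,G]$ by $l=0,\dots,m$.

\begin{assumption}[\textsc{Known bounds}]\label{as:sys}
On $\cX$, the $(k,l)$ entry of $[f\ \,G]$ is Lipschitz with a known constant $L_{k,l}>0$. Moreover, $\|h\|\le V$ on $\cX\times\cU$ for a known $V>0$. The measurements satisfy $\|\tilde x_i-x_i\|\le\eta$ and $\|\tilde{\dot x}_i-h(x_i,u_i)\|\le\bar\eta$ for known $\eta,\bar\eta\ge0$.
\end{assumption}

The prior bound on the entries of $f$ and $G$ required by~\cite[Algorithm~1]{source} supplies such a $V$. The noise is otherwise arbitrary, and $\bar\eta=\infty$ models the absence of a derivative sensor. With $\bar u_0=1$ and $\bar u_l=\max_{u\in\cU}|(u)_l|$, set
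\begin{equation}\label{eq:beta}
\beta_k=\sum_{l=0}^mL_{k,l}\bar u_l,\qquad \beta=\Big(\sum_{k=1}^n\beta_k^2\Big)^{1/2}.
\end{equation}
The constant $\beta$ is called $\beta_\infty$ in~\cite{source}.

\begin{assumption}[\textsc{Smooth convex cost}]\label{as:cost}
The known cost $c:\cU\times\R^n\to\R$ is continuous, jointly convex, and differentiable in $y$. Each $\nabla_yc(u,\cdot)$ is $\Lambda$-Lipschitz on $\R^n$, and $\|\nabla_yc\|\le K$ on $\cU\times\cX$, where $\Lambda\ge0$ and $K>0$.
\end{assumption}

Every convex quadratic cost satisfies Assumption~\ref{as:cost} when $\cX$ is bounded. We call $c$ \emph{separable} if $c(u,y)=c_1(u)+c_2(y)$. All the experiments in~\cite{source} have separable costs.

A \emph{controller} is a deterministic rule that selects $u_i$ from $\cX$, $\cU$, $c$, the known bounds, the states $\tilde x_0,\dots,\tilde x_i$, and the derivatives $\tilde{\dot x}_0,\dots,\tilde{\dot x}_{i-1}$. Every controller has $r_i\le2KV\dt$.

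\begin{problem}[\textsc{Learning on a subset}]\label{pr:learn}
Given a convex body $\cW\subseteq\cU$, use $O(m)$ inputs from $\cW$ to estimate the current vector field on $\cW$, with an error bound that does not depend on the size or shape of $\cW$.
\end{problem}

\begin{problem}[\textsc{A priori suboptimality}]\label{pr:control}
Find the smallest order of a bound on $r_i$ that a controller can guarantee at all sampling times after an initial $O(m)$ steps.
\end{problem}

\begin{example}[\textsc{Actuator reversal}]\label{ex:rev}
Our running example has $\cU=[0,1]$, $x_0=0$, and
\[
(\dot x)_1=\omega((x)_2)\,u,\qquad(\dot x)_2=1,
\]
where $\omega:\R\to[-1,1]$ is unknown and $1$-Lipschitz. For the cost $(y)_1$, the best input is $0$ while $\omega>0$ and $1$ while $\omega<0$. The input $0$ reveals nothing about $\omega$.
\end{example}

\section{Learning the Dynamics on a Subset of the Inputs}

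We solve Problem~\ref{pr:learn} with the procedure \probe{}. Throughout, $d=m+1$ and $T=2d$.

\subsection{Normalized Regressors}
First, we turn the entrywise Lipschitz bounds into a bound in operator norm.

\begin{lemma}[\textsc{Normalization}]\label{lem:norm}
Under Assumption~\ref{as:sys}, define $p_l=\beta^{-2}\bar u_l\sum_k\beta_kL_{k,l}$, $A=\operatorname{diag}(\sqrt{p_l}/\bar u_l)_{l=0}^m$,
\[
\phi(u)=A\begin{bmatrix}1\\u\end{bmatrix},\qquad\Theta(x)=[f(x)\ \,G(x)]A^{-1}.
\]
Then $h(x,u)=\Theta(x)\phi(u)$, $\|\phi\|\le1$ on $\cU$, and $\|\Theta(x)-\Theta(x')\|\le\beta\|x-x'\|$ on $\cX$.
\end{lemma}

The proof, in the Appendix, is a weighted Cauchy--Schwarz inequality. In particular, $h(\cdot,u)$ is $\beta$-Lipschitz. Since the speed is at most $V$, the affine map $a_i(u)=x_i+\dt\,h(x_i,u)$ satisfies
\begin{equation}\label{eq:euler}
\|y_i(u)-a_i(u)\|\le\beta V\dt^2/2 .
\end{equation}
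Let $z_i$ be either $\tilde{\dot x}_i$ or $(\tilde x_{i+1}-\tilde x_i)/\dt$, whichever has the smaller error bound. Then $z_i$ is available at $t_{i+1}$, and
\begin{equation}\label{eq:nu}
\|z_i-h(x_i,u_i)\|\le\nu:=\min\Big\{\bar\eta,\ \frac{2\eta}{\dt}+\frac{\beta V\dt}2\Big\}.
\end{equation}

\subsection{Choice of the Probing Inputs}
For inputs $v_1,\dots,v_T$, let $\phi_j=\phi(v_j)$ and let $X\in\R^{T\times d}$ have rows $\phi_j^\top$. Define the symmetric matrix $\Sigma\in\R^{T\times T}$ by
\begin{equation}\label{eq:Sigma}
\lambda^\top\Sigma\lambda=\|\lambda\|^2+\frac1T\sum_{s=1}^T\Big\|\sum_{j\le s}\lambda_j\phi_j\Big\|^2 .
\end{equation}
When the measurements are combined with weights $\lambda_j$, the first term controls the effect of the noise. The second controls the effect of the change in $\Theta$ during the experiment.

Given an index $j$, let $X_\psi$ and $\Sigma_\psi$ be the same matrices with $\phi_j$ replaced by $\psi\in\R^d$. For the index selected in Algorithm~\ref{alg:probe}, we show that there is a matrix $P\succeq0$, computable by a Schur complement, such that for all $\psi$
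\begin{equation}\label{eq:P}
\min\{\lambda^\top\Sigma_\psi\lambda: X_\psi^\top\lambda=0,\ \lambda_j=1\}=1+\psi^\top P\psi .
\end{equation}

Finally, fix a finite set $\cZ$ of unit vectors and $\gamma\ge1$ such that $\max_{\zeta\in\cZ}\zeta^\top b\ge\|b\|/\gamma$ for all $b\in\R^d$. Two choices are of interest.
\begin{itemize}
\item The signed coordinate vectors give $|\cZ|=2d$ and $\gamma=\sqrt d$.
\item A maximal $1$-separated subset of the unit sphere gives $\gamma=2$ and, by comparison of volumes, $|\cZ|\le3^d$.
\end{itemize}

\begin{algorithm}[t]
\caption{\probe{}: Informative inputs within a set.}\label{alg:probe}
\begin{algorithmic}[1]
\Require Convex body $\cW\subseteq\cU$, directions $\cZ$.
\Ensure Inputs $v_1,\dots,v_T\in\cW$.
\For{$j=1,\dots,d$}
\State Pick a unit vector $e$ orthogonal to $\phi_1,\dots,\phi_{j-1}$
\State Let $v_j=v_{j+d}$ maximize $|e^\top\phi(v)|$ over $\cW$
\EndFor
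\Loop
\State Let the columns of $Y$ be an orthonormal basis of $\ker X^\top$, and set $\Pi=Y(Y^\top\Sigma Y)^{-1}Y^\top$
\State Let $j$ maximize $\Pi_{jj}$, and compute $P$ in~\eqref{eq:P}
\State Let $(\zeta,v)$ maximize $\zeta^\top P^{1/2}\phi(v)$ over $\cZ\times\cW$
\If{$\phi(v)^\top P\phi(v)<15$} \Return $v_1,\dots,v_T$
\EndIf
\State $v_j\gets v$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textsc{Probing design}]\label{lem:design}
For every convex body $\cW\subseteq\cU$, Algorithm~\ref{alg:probe} is well defined and stops after at most $d\log_2(8d)$ exchanges. Its output has $\operatorname{rank}X=d$. Moreover, for every $u\in\cW$, some $\lambda\in\R^T$ satisfies $X^\top\lambda=\phi(u)$ and $\lambda^\top\Sigma\lambda\le25\gamma^2$.
\end{lemma}

We prove Lemma~\ref{lem:design} in the Appendix. Among $2d$ measurements of a $d$-dimensional model, one can always be predicted well from the others. If some input in $\cW$ is much harder to predict, exchanging the two at least doubles a bounded determinant.

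\begin{theorem}[\textsc{Model error}]\label{thm:model}
Under Assumption~\ref{as:sys}, apply the output of \probe{}$(\cW)$, in order, at times $t_{i-T},\dots,t_{i-1}$. Define
\begin{equation}\label{eq:model}
\hat h(u)=[z_{i-T}\ \cdots\ z_{i-1}]\,\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}\phi(u).
\end{equation}
Then $\dt\,\|\hat h(u)-h(x_i,u)\|\le\rho$ for all $u\in\cW$, where
\begin{equation}\label{eq:rho}
\rho=5\gamma\,\dt\,\big(T\beta V\dt+\sqrt T\,\nu\big).
\end{equation}
\end{theorem}

The proof, in the Appendix, combines summation by parts with Lemma~\ref{lem:design}.

\section{Control Synthesis Without an Excitation Assumption}

\ctrl{} (Algorithm~\ref{alg:control}) runs \probe{} on a sublevel set of the predicted cost. That set is a convex body, because the predicted cost is continuous and convex and the tolerance $\mu$ is positive.

\begin{algorithm}[t]
\caption{\ctrl{}: Control by near-optimal probing.}\label{alg:control}
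\begin{algorithmic}[1]
\Require Cost $c$, known bounds, directions $\cZ$, tolerance $\mu>0$.
\State Apply the inputs of \probe{}$(\cU)$ at $t_0,\dots,t_{T-1}$
\For{$i=T,2T,3T,\dots$}
\State Compute $\hat h$ from the last cycle via~\eqref{eq:model}
\State $\cW\gets\{u\in\cU:\Gamma[\tilde x_i+\dt\,\hat h](u)\le\mu\}$
\State Apply the inputs of \probe{}$(\cW)$ at $t_i,\dots,t_{i+T-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

In Example~\ref{ex:rev} with the cost $(y)_1$, an estimated gain $\hat\omega>0$ gives $\cW=[0,\min\{1,\mu/(\hat\omega\dt)\}]$. For $\mu$ of order $\dt^2$, the probes have size of order $\dt$ while the gain is of order one. They grow to fill $\cU$ as the reversal approaches.

\subsection{Suboptimality at Every Step}
The state moves by $O(\dt)$ during a cycle and is known only up to $\eta$. The next lemma is the reason that both effects enter our bound quadratically.

\begin{lemma}[\textsc{Stability of the gap}]\label{lem:shift}
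Under Assumption~\ref{as:cost}, for every affine map $a:\cU\to\R^n$, $z\in\R^n$, and $u\in\cU$,
\[
\Big|\sqrt{\Gamma[a+z](u)}-\sqrt{\Gamma[a](u)}\Big|\le\sqrt{\Lambda/2}\,\|z\|.
\]
\end{lemma}

The proof, in the Appendix, adapts the classical argument that a nonnegative function with bounded second derivative has a Lipschitz square root (Glaeser's inequality). We can now state the main result.

\begin{theorem}[\textsc{A priori suboptimality bound}]\label{thm:main}
Suppose that Assumptions~\ref{as:sys} and~\ref{as:cost} hold. Let $\kappa=4T$ if $c$ is separable and $\kappa=T^2$ otherwise. With $\rho$ from~\eqref{eq:rho}, set
\begin{equation}\label{eq:eps}
\epsilon=K\rho+\Lambda\big(\rho^2+\eta^2+\kappa V^2\dt^2\big).
\end{equation}
Run \ctrl{} with any $\mu\ge200\epsilon$. At every step $j\ge T$, with $\cW$ and $\hat h$ computed at the start of the current cycle, the following statements hold.
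\begin{enumerate}
\item[(i)] The applied input satisfies $r_j\le\frac32\mu$. In particular, $\mu=200\epsilon$ gives $r_j\le300\epsilon$.
\item[(ii)] The set $\cW$ contains every optimal input of~\eqref{eq:onestep} at $t_j$, and
$\|y_j(u)-\tilde x_j-\dt\,\hat h(u)\|\le\eta+6\rho$ for all $u\in\cW$.
\item[(iii)] The predicted value $\hat c_j=\min_{u\in\cW}c(u,\tilde x_j+\dt\,\hat h(u))$ satisfies
\[
|c_j^\star-\hat c_j|\le K(\eta+6\rho)+\tfrac\Lambda2(\eta+6\rho)^2 .
\]
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in the Appendix, where an induction over the cycles keeps $\cW$ between two sublevel sets of the true cost. For fixed $m$, $\gamma$, $K$, $\Lambda$, $\beta$, and $V$, and for $\dt\le1$, part~(i) gives~\eqref{eq:rate}. Part~(iii) is the direct counterpart of~\eqref{eq:old}, with an a priori radius in place of the data-dependent widths.

\subsection{Longer Planning Horizons}
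For $N\ge1$, let $Q_j^N(u)$ be the least total cost of $N$ steps from $x_j$ under the true dynamics, given that the first input is $u$. A receding-horizon controller that knew the dynamics would minimize $Q_j^N$.

\begin{corollary}[\textsc{$N$-step suboptimality}]\label{cor:N}
Under Assumptions~\ref{as:sys} and~\ref{as:cost}, let $c$ be separable, let $N\beta\dt\le1$, and suppose that all $N$-step trajectories from the visited states stay in $\cX$. Run \ctrl{} with the cost $c_1(u)+Nc_2(y)$ and $\mu=200N\epsilon$, where $\epsilon$ is given by~\eqref{eq:eps} for $c$. Then, for all $j\ge T$,
\[
Q_j^N(u_j)-\min_{u\in\cU}Q_j^N(u)\le(300N+N^2)\,\epsilon .
\]
\end{corollary}

The proof, in the Appendix, compares the remaining cost with $(N-1)c_2$.

\begin{remark}[\textsc{Computation}]
Each cycle minimizes the predicted cost once and maximizes at most $2d+|\cZ|(1+d\log_2(8d))$ affine functions over $\cW$. With the coordinate directions, these are $O(m^2\log(2m))$ convex programs. Neither the number of programs nor the memory grows with the length of the trajectory. We assume that the programs are solved exactly, and we do not count the operations of the solver.
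\end{remark}

\begin{remark}[\textsc{Scope}]
Theorem~\ref{thm:main} is a worst-case guarantee, and its numerical constants are not optimized. On a well-excited trajectory, or with the further side information of~\cite{source}, the right-hand side of~\eqref{eq:old} may be smaller. \ctrl{} does not use such side information and does not enforce state constraints.
\end{remark}

\section{Lower Bounds on the Suboptimality}

Fix $m$, $K$, $\Lambda$, $\beta$, $V$, $\dt$, $\eta$, and $\bar\eta$. An \emph{instance} consists of sets $\cX$ and $\cU$, a cost, Lipschitz bounds, a system, an initial state, and noise sequences that satisfy~\eqref{eq:beta} and Assumptions~\ref{as:sys} and~\ref{as:cost} with these parameters. We work in the regime
\begin{equation}\label{eq:small}
m\beta\dt\le1,\qquad\sqrt m\,\nu\le V,\qquad2\Lambda\eta\le K .
\end{equation}

\begin{theorem}[\textsc{Lower bounds}]\label{thm:lower}
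Assume~\eqref{eq:small}, and fix a deterministic controller and a step $i$. Each of the following bounds holds on some instance with $n=2$, boxes $\cX$ and $\cU$, and a convex quadratic cost.
\begin{enumerate}
\item[(a)] If $i<m$, then $r_i\ge KV\dt$.
\item[(b)] If $i\ge m$, then $r_i\ge Km\beta V\dt^2/32$.
\item[(c)] If $i\ge m$ and $\theta=32i/m$, then
\[
r_i\ge\frac{K\sqrt m}{8\sqrt{\ln\theta}}\min\Big\{\dt\,\bar\eta,\frac\eta\theta\Big\}.
\]
\item[(d)] For any $i$, $r_i\ge\Lambda\eta^2/2$.
\end{enumerate}
The cost is linear in (a)--(c), and the measurements are exact in (a) and (b).
\end{theorem}

The proof, in the Appendix, constructs systems that the controller cannot tell apart before $t_i$. By~(a), the length of the first cycle of \ctrl{} is optimal up to a constant factor. The other parts give the answer to Problem~\ref{pr:control}.

\begin{corollary}[\textsc{Minimax suboptimality}]\label{cor:minimax}
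Let $r^\star$ be the infimum over deterministic controllers of the supremum of $r_i$ over instances and steps $i\ge T$. Define
\[
\mathcal E=K\big(m\beta V\dt^2+\sqrt m\min\{\dt\,\bar\eta,\eta\}\big)+\Lambda\eta^2 .
\]
There is an absolute constant $C$ such that, under~\eqref{eq:small},
\begin{equation}\label{eq:minimax}
\frac{\mathcal E}{C}\le r^\star\le C\Big(1+\frac{m\Lambda V}{K\beta}\Big)\mathcal E .
\end{equation}
\ctrl{} with $\gamma=2$ achieves the upper bound. On separable costs, it does so with $\Lambda V$ in place of $m\Lambda V$.
\end{corollary}

Thus the order~\eqref{eq:rate} is optimal for fixed positive $K$, $\Lambda$, $\beta$, $V$ and fixed $m$. If $m\Lambda V\le K\beta$, which includes all linear costs, then~\eqref{eq:minimax} determines $r^\star$ up to an absolute constant. We do not claim that the dependence on $m$ is sharp for larger $\Lambda$. Also, bound~(c) weakens as $i/m$ grows, so a better noise term at late times is not excluded.

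We end by returning to the running example.

\begin{proposition}[\textsc{Endpoint inputs and nonconvex costs}]\label{prop:ex}
In Example~\ref{ex:rev}, let $\dt\le1$, let $p$ be any step, and set $q=p+\lceil2/\dt\rceil$. In each case below, every deterministic controller of the stated kind has $\max_{p\le i\le q}r_i\ge\dt/2$ for some admissible $\omega$ and noise.
\begin{enumerate}
\item[(a)] The cost is $(y)_1$, the measurements are exact, and the controller uses only the inputs $0$ and $1$ from step $p$ on.
\item[(b)] The cost is $(y)_1+u(1-u)$, $\eta=\bar\eta=6\dt$, and the controller is arbitrary.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. In case~(a), let $\cX$ be so large that its bounds are inactive. The objectives of the optimistic and idealistic problems of~\cite{source} are then affine in $u\in[0,1]$. Hence \dtc{}, with ties broken at an endpoint, has worst-case suboptimality of order $\dt$, whatever inputs generated its data before step $p$. \ctrl{} guarantees $O(\dt^2)$ on the same systems. In case~(b), the rate~\eqref{eq:rate} would be $O(\dt^2)$, so convexity cannot be dropped from Theorem~\ref{thm:main}.

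\section{Conclusion}
For unknown Lipschitz control-affine systems with known bounds and smooth convex costs, nearly optimal inputs carry enough information to keep the control nearly optimal. This fact replaces the width-based guarantee of~\cite{source} with a rate that holds at every step after the first $2(m+1)$. For small time steps and noise, the order of the rate is minimax optimal among deterministic controllers. It remains open whether the sharp dependence on $m$ can be attained with polynomial computation, and what that dependence is for strongly curved costs.

\appendices
\section{}
This appendix contains the proofs, in the order of the statements.

\section*{Proof of Lemma~\ref{lem:norm}}
The factorization is immediate. The $p_l$ are positive, and they sum to one by~\eqref{eq:beta}. Hence $\|\phi(u)\|^2\le\sum_lp_l=1$ on $\cU$.

Let $E$ be the difference of the values of $[f\ \,G]$ at $x\ne x'$. For $b=(b_0,\dots,b_m)$, the Cauchy--Schwarz inequality gives
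\begin{align*}
\frac{\|Eb\|^2}{\|x-x'\|^2}&\le\sum_k\Big(\sum_lL_{k,l}|b_l|\Big)^2\\
&\le\sum_k\beta_k\sum_l\frac{L_{k,l}b_l^2}{\bar u_l}=\beta^2\|Ab\|^2 .
\end{align*}
Therefore $\|EA^{-1}\|\le\beta\|x-x'\|$.\hfill$\square$

\section*{Proof of Lemma~\ref{lem:design}}
By~\eqref{eq:Sigma}, the entries of $\Sigma$ are
\begin{equation}\label{eq:entries}
\Sigma_{jk}=\mathbf 1_{j=k}+\frac{T+1-\max\{j,k\}}T\,\phi_j^\top\phi_k .
\end{equation}
We have $\Sigma\succeq I$ and $\tr\Sigma\le2T=4d$. If $X$ has rank $d$, then $Y$ has $T-d=d$ columns, and $H=Y^\top\Sigma Y$ satisfies
\begin{equation}\label{eq:H}
H\succeq I,\qquad\tr H\le4d,\qquad1\le\det H\le4^d .
\end{equation}
We track the quantity $D=|\det M|$, where
\[
M=\begin{bmatrix}\Sigma&X\\X^\top&0\end{bmatrix}.
\]
Write $X=Y'R$, where $[Y'\ \,Y]$ is orthogonal and $R$ is square. In this basis of $\R^T$, the matrix $M$ becomes
\[
\begin{bmatrix}*&*&R\\ *&H&0\\R^\top&0&0\end{bmatrix},
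\]
and hence
\begin{equation}\label{eq:D}
D=\det(X^\top X)\det H .
\end{equation}

\emph{Initialization.}
Since $\cW$ has nonempty interior, $\phi(\cW)$ spans $\R^d$. Let $e_1,\dots,e_d$ be the unit vectors picked in the first loop. Set $\Omega=[e_1\cdots e_d]$ and $B=[\phi_1\cdots\phi_d]$. Then $\Omega^\top B$ is triangular with nonzero diagonal entries $e_j^\top\phi_j$, so $\Omega$ and $B$ are invertible. The initial $X$ has rank $d$, and the initial $D$ is at least $2^d(\det B)^2$ by~\eqref{eq:H} and~\eqref{eq:D}.

Let $B'$ be any square matrix with columns in $\phi(\cW)$. The entries of row $j$ of $\Omega^\top B'$ are at most $|e_j^\top\phi_j|$ in absolute value. Hadamard's inequality then gives $(\det B')^2\le d^d(\det B)^2$. By the Cauchy--Binet formula, every sequence in $\cW$ with $\operatorname{rank}X=d$ has
\[
D\le\binom{2d}{d}d^d(\det B)^2\,4^d\le(16d)^d(\det B)^2 .
\]
Thus $D$ can grow by a factor of at most $(8d)^d$.

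\emph{The selected index.}
Suppose that $X$ has rank $d$. By~\eqref{eq:H},
\[
\tr\Pi=\tr H^{-1}\ge d^2/\tr H\ge d/4 ,
\]
so the selected index has $\Pi_{jj}\ge1/8$. Let $\lambda$ be column $j$ of $\Pi$ divided by $\Pi_{jj}$. Since $X^\top\Pi=0$ and $\Pi\Sigma\Pi=\Pi$,
\begin{equation}\label{eq:eight}
X^\top\lambda=0,\qquad\lambda_j=1,\qquad\lambda^\top\Sigma\lambda=1/\Pi_{jj}\le8 .
\end{equation}
In particular, $\phi_j$ is a combination of the other $\phi_k$. These therefore span $\R^d$, and $X$ keeps rank $d$ after an exchange.

\emph{An exchange.}
Let $M_\psi$ be $M$ with $\phi_j$ replaced by $\psi$. Delete its row and column $j$ to obtain $M_0$, and let $b_\psi$ be its column $j$ without the diagonal entry. By~\eqref{eq:entries}, $M_0$ does not depend on $\psi$, $b_\psi$ is linear in $\psi$, and $(\Sigma_\psi)_{jj}-1$ is a quadratic form in $\psi$. The matrix $M_0$ is invertible, because its upper left block is positive definite and its upper right block has full column rank.

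Let $\xi$ collect the variables $\lambda_k$, $k\ne j$, and the Lagrange multipliers of the problem in~\eqref{eq:P}. The Lagrangian is $(\Sigma_\psi)_{jj}+2b_\psi^\top\xi+\xi^\top M_0\xi$. The minimum in~\eqref{eq:P} equals its stationary value,
\[
(\Sigma_\psi)_{jj}-b_\psi^\top M_0^{-1}b_\psi=1+\psi^\top P\psi ,
\]
which defines a symmetric matrix $P$. The minimum is at least $\lambda_j^2=1$, so $P\succeq0$. The left-hand side is also the Schur complement of $M_0$ in $M_\psi$, whence
\[
|\det M_\psi|=|\det M_0|\,(1+\psi^\top P\psi).
\]
The last factor is at most $8$ at $\psi=\phi_j$, by~\eqref{eq:eight}. It is at least $16$ at $\psi=\phi(v)$ whenever an exchange is made. Each exchange thus at least doubles $D$, so there are at most $d\log_2(8d)$ exchanges.

\emph{The output.}
At termination, fix $u\in\cW$ and put $\psi=\phi(u)$. The choice of $(\zeta,v)$ gives
\[
\|P^{1/2}\psi\|\le\gamma\,\zeta^\top P^{1/2}\phi(v)\le\gamma\sqrt{15}.
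\]
Let $\lambda'$ attain~\eqref{eq:P}, and let $S_s$ be the partial sums in~\eqref{eq:Sigma} for $\lambda'$ and the modified sequence. Set $\lambda_j=0$ and $\lambda_k=-\lambda'_k$ for $k\ne j$. Then $X^\top\lambda=\psi$,
\[
\sum_{k\le s}\lambda_k\phi_k=\mathbf 1_{s\ge j}\,\psi-S_s,
\]
and $\|\lambda\|^2+T^{-1}\sum_s\|S_s\|^2=\psi^\top P\psi$. The triangle inequality now gives
\[
(\lambda^\top\Sigma\lambda)^{1/2}\le\|P^{1/2}\psi\|+\|\psi\|\le\gamma\sqrt{15}+1\le5\gamma .
\]
\hfill$\square$

\section*{Proof of Theorem~\ref{thm:model}}
Fix $u\in\cW$. The vector $\lambda=\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}\phi(u)$ minimizes $\lambda^\top\Sigma\lambda$ subject to $X^\top\lambda=\phi(u)$. By Lemma~\ref{lem:design}, $\lambda^\top\Sigma\lambda\le25\gamma^2$.

Put $\Theta_j=\Theta(x_{i-T+j-1})$ for $1\le j\le T+1$. By~\eqref{eq:nu}, the $j$th measurement of the cycle is $\Theta_j\phi_j+w_j$ with $\|w_j\|\le\nu$. By Lemma~\ref{lem:norm}, $\|\Theta_{s+1}-\Theta_s\|\le\beta V\dt$. With $S_s=\sum_{j\le s}\lambda_j\phi_j$, summation by parts gives
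\begin{align*}
h(x_i,u)-\hat h(u)&=\sum_{j=1}^T\lambda_j\big((\Theta_{T+1}-\Theta_j)\phi_j-w_j\big)\\
&=\sum_{s=1}^T(\Theta_{s+1}-\Theta_s)S_s-\sum_{j=1}^T\lambda_jw_j .
\end{align*}
By~\eqref{eq:Sigma} and the Cauchy--Schwarz inequality, $\sum_s\|S_s\|\le5\gamma T$ and $\|\lambda\|_1\le5\gamma\sqrt T$. The error is therefore at most $5\gamma(T\beta V\dt+\sqrt T\nu)=\rho/\dt$.\hfill$\square$

\section*{Proof of Lemma~\ref{lem:shift}}
The function $z\mapsto\min_{v\in\cU}c(v,a(v)+z)$ is finite and convex on $\R^n$, as a partial minimum of a jointly convex function. Let $s$ be a subgradient at $0$, and set $b=\nabla_yc(u,a(u))-s$. The subgradient inequality and the smoothness of $c$ give
\[
0\le\Gamma[a+z](u)\le\Gamma[a](u)+b^\top z+\tfrac\Lambda2\|z\|^2
\]
for all $z$. Since the right-hand side is never negative, $\|b\|^2\le2\Lambda\Gamma[a](u)$. This includes the case $\Lambda=0$, where $b=0$. Hence
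\[
\Gamma[a+z](u)\le\Big(\sqrt{\Gamma[a](u)}+\sqrt{\Lambda/2}\,\|z\|\Big)^2 .
\]
The other inequality follows by exchanging $a$ and $a+z$.\hfill$\square$

\section*{Proof of Theorem~\ref{thm:main}}
Dividing $c$, $K$, $\Lambda$, and $\mu$ by $\mu$ does not change the algorithm. We may thus assume that $\mu=1$ and $\epsilon\le0.005$, so that $\sqrt{\epsilon/2}\le0.05$.

We use the following estimate twice. If $y$ is within $\rho$ of a point of $\cX$ and $\|y'-y\|\le s\rho$, then
\begin{align}
|c(u,y')-c(u,y)|&\le(K+\Lambda\rho)s\rho+\tfrac\Lambda2s^2\rho^2\nonumber\\
&\le(s+s^2/2)\,\epsilon .\label{eq:lip}
\end{align}

We prove by induction on $i=T,2T,\dots$ that
\begin{equation}\label{eq:inv}
\{u\in\cU:\Gamma[a_i](u)\le\tfrac12\}\subseteq\cW^-,
\end{equation}
where $\cW^-$ is the set probed in the cycle that ends at $t_i$. For $i=T$, this holds because $\cW^-=\cU$. Assume~\eqref{eq:inv}, and let $\hat h$ and $\cW$ be computed at $t_i$. Define $\hat a=x_i+\dt\,\hat h$ and
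\[
g=\Gamma[a_i],\qquad\hat g=\Gamma[\hat a],\qquad\tilde g=\Gamma[\hat a+\tilde x_i-x_i].
\]
These functions are continuous and convex, and $\cW=\{\tilde g\le1\}$. Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:A}
\big|\sqrt{\tilde g}-\sqrt{\hat g}\big|\le0.05 .
\end{equation}

\emph{Step 1: the model on a larger sublevel set.}
By~\eqref{eq:inv} and Theorem~\ref{thm:model}, $\|\hat a-a_i\|\le\rho$ on $\{g\le1/2\}$. Choose $u^\circ$ with $g(u^\circ)=0$. If $g(u)\le3/2$, then $v=(u+2u^\circ)/3$ has $g(v)\le1/2$. Since $\hat a-a_i$ is affine and $u=3v-2u^\circ$,
\begin{equation}\label{eq:five}
\|\hat a-a_i\|\le5\rho\quad\text{on }\{g\le3/2\}.
\end{equation}
By~\eqref{eq:euler}, $a_i(u)$ is within $\rho$ of $y_i(u)\in\cX$. Apply~\eqref{eq:lip} with $s=5$. The functions $J(u)=c(u,a_i(u))$ and $\hat J(u)=c(u,\hat a(u))$ then differ by at most $0.0875$ on $\{g\le3/2\}$.

If $g(u)>3/2$, take $v$ on the segment from $u^\circ$ to $u$ with $g(v)=3/2$. Then $\hat J(v)-\hat J(u^\circ)\ge1.5-0.175=1.325$. By convexity, $\hat J(u)-\hat J(u^\circ)\ge1.325$ as well. In particular, $\hat J$ attains its minimum in $\{g\le3/2\}$, as $J$ does, and the two minima differ by at most $0.0875$. We have shown that
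\begin{equation}\label{eq:B}
\begin{aligned}
|\hat g-g|&\le0.175&&\text{on }\{g\le3/2\},\\
\hat g&\ge1.325&&\text{on }\{g>3/2\}.
\end{aligned}
\end{equation}

\emph{Step 2: motion during the cycle.}
Let $i\le j\le i+T$, $z=x_j-x_i$, and $b=a_i+z$. Then $\|z\|\le TV\dt$ and $b(u)=x_j+\dt\,h(x_i,u)$. By~\eqref{eq:euler}, $b(u)$ is within $(T+\frac12)\beta V\dt^2\le\rho$ of both $a_j(u)$ and $y_j(u)\in\cX$. By~\eqref{eq:lip} with $s=1$, the corresponding costs differ by at most $1.5\epsilon$ on all of $\cU$, and so do their minima. Therefore
\begin{equation}\label{eq:C}
|\Gamma[b]-\Gamma[a_j]|\le0.015,\qquad|\Gamma[b]-\Gamma[y_j]|\le0.015 .
\end{equation}
Next, we claim that
\begin{equation}\label{eq:E}
\big|\sqrt{\Gamma[b]}-\sqrt g\big|\le\sqrt{\kappa\Lambda/2}\;V\dt\le0.05 .
\end{equation}
For $\kappa=T^2$, this is Lemma~\ref{lem:shift}. If $c$ is separable, then $c(u,b(u))-J(u)=\chi(a_i(u))$, where $\chi(y)=c_2(y+z)-c_2(y)$ is $\Lambda\|z\|$-Lipschitz. The set $a_i(\cU)$ has diameter at most $2V\dt$. Thus $|\Gamma[b]-g|$, which is at most the oscillation of $\chi$ on this set, is at most $2T\Lambda V^2\dt^2$. The inequality $|\sqrt s-\sqrt{s'}|\le\sqrt{|s-s'|}$ gives~\eqref{eq:E} with $\kappa=4T$.

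\emph{Step 3: every input in $\cW$ is nearly optimal.}
Let $u\in\cW$. By~\eqref{eq:A}, $\hat g(u)\le1.05^2<1.325$. By~\eqref{eq:B}, $g(u)\le3/2$, and then $g(u)\le1.05^2+0.175<1.28$. By~\eqref{eq:E} and~\eqref{eq:C},
\[
\Gamma[y_j](u)\le(\sqrt{1.28}+0.05)^2+0.015<3/2 .
\]
Since $u_j\in\cW$ for $i\le j<i+T$, this proves~(i) for the cycle.

\emph{Step 4: every nearly optimal input is in $\cW$.}
Suppose that $\Gamma[a_j](u)\le1/2$ or $\Gamma[y_j](u)\le1/2$. By~\eqref{eq:C} and~\eqref{eq:E},
\[
g(u)\le(\sqrt{0.515}+0.05)^2<0.59 .
\]
By~\eqref{eq:B}, $\hat g(u)<0.765$. By~\eqref{eq:A}, $\sqrt{\tilde g(u)}<\sqrt{0.765}+0.05<1$, so $u\in\cW$. With $j=i+T$, this proves~\eqref{eq:inv} for the next cycle and closes the induction. With $i\le j<i+T$, it shows that $\cW$ contains all optimal inputs at $t_j$.

\emph{Step 5: predictions.}
By Step~3, \eqref{eq:five} holds on $\cW$. There,
\begin{align*}
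\|y_j-\tilde x_j-\dt\,\hat h\|&\le\|y_j-b\|+\|x_j-\tilde x_j\|+\|a_i-\hat a\|\\
&\le\eta+6\rho ,
\end{align*}
which completes~(ii). Since $y_j(u)\in\cX$, the true and predicted costs differ on $\cW$ by at most $K(\eta+6\rho)+\frac\Lambda2(\eta+6\rho)^2$. Their minima over $\cW$ are $c_j^\star$ and $\hat c_j$, which gives~(iii).\hfill$\square$

\section*{Proof of Corollary~\ref{cor:N}}
Let $F(y)$ be the least cost of $N-1$ steps from $y$, and set $\chi(y)=F(y)-(N-1)c_2(y)$. Then
\[
Q_j^N(u)=c_1(u)+Nc_2(y_j(u))+\chi(y_j(u)).
\]
The cost $c_1+Nc_2$ has constants $NK$ and $N\Lambda$. By Theorem~\ref{thm:main}, $u_j$ minimizes the sum of the first two terms up to $300N\epsilon$. It remains to bound the oscillation of $\chi$ on $y_j(\cU)$ by $N^2\epsilon$.

Let $y,y'\in y_j(\cU)$, so that $\|y'-y\|\le2V\dt$. Apply the inputs that are optimal from $y$ to both states. Let $\xi$ and $\xi'$ be the states after any number $s\le N-1$ of steps. Gr\"onwall's inequality and $N\beta\dt\le1$ give
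\begin{align*}
\|(\xi'-\xi)-(y'-y)\|&\le(\exp(s\beta\dt)-1)\|y'-y\|\\
&\le4N\beta V\dt^2 .
\end{align*}
Also, $\|\xi'-y\|\le(s+2)V\dt\le2NV\dt$. By the convexity of $c_2$,
\begin{align*}
&c_2(\xi')-c_2(\xi)-c_2(y')+c_2(y)\\
&\quad\le\nabla c_2(\xi')^\top(\xi'-\xi)-\nabla c_2(y)^\top(y'-y)\\
&\quad\le4N(K\beta+\Lambda V)V\dt^2\le N\epsilon .
\end{align*}
Summing over $s$ gives $\chi(y')-\chi(y)\le N^2\epsilon$.\hfill$\square$

\section*{Proof of Theorem~\ref{thm:lower}}
Take $\cU=[-1,1]^m$ and $L_{1,l}=\beta/(2m)$ for $l\ge1$. Give the other Lipschitz bounds the common positive value for which~\eqref{eq:beta} equals the prescribed $\beta$. Each run ends at $t_{i+1}$.

In (a)--(c), let $c=K(y)_1$, $x_0=0$, and $\cX=[-Vt_{i+1},Vt_{i+1}]^2$. We first run the controller on a reference system with exact measurements, and we record $u_0,\dots,u_i$. We then exhibit a system that produces the same data up to the choice of $u_i$. Being deterministic, the controller applies the same inputs to it.

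\emph{(a)} The reference system is $\dot x=0$. Since $i<m$, some $b$ with $\|b\|_1=V$ is orthogonal to $u_0,\dots,u_{i-1}$. Choose its sign so that $b^\top u_i\ge0$. The system
\begin{equation}\label{eq:const}
(\dot x)_1=b^\top u,\qquad(\dot x)_2=0
\end{equation}
produces the same data, and $r_i=K\dt\,(b^\top u_i+\|b\|_1)\ge KV\dt$.

\emph{(b)} The reference system is $\dot x=(0,V/2)$. Let $k=\lceil m/2\rceil$, and let $\sigma$ be a vertex of the polytope
\[
\{\sigma\in[-1,1]^m:\ \sigma^\top u_j=0\text{ for }i-k+1\le j<i\}.
\]
There are $k-1$ equations, so at least $m-k+1\ge m/2$ entries of $\sigma$ equal $\pm1$. Choose the sign so that $\sigma^\top u_i\ge0$. Consider the system $(\dot x)_1=\omega((x)_2)\,\sigma^\top u$, $(\dot x)_2=V/2$, where
\[
\omega(s)=\frac\beta{2m}\min\Big\{\Big(s-\frac V2t_{i-k+1}\Big)_+,\ \frac V2k\dt\Big\}.
\]
It obeys the Lipschitz bounds. Its speed is at most $V$, because $|(\dot x)_1|\le\beta Vk\dt/4\le V/4$ by~\eqref{eq:small}. Under the recorded inputs, $\omega$ vanishes until $t_{i-k+1}$, and $\sigma^\top u$ vanishes on $[t_{i-k+1},t_i)$. The data are therefore those of the reference system. Finally,
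\begin{align*}
r_i&=K(\sigma^\top u_i+\|\sigma\|_1)\int_{t_i}^{t_{i+1}}\omega(Vt/2)\,dt\\
&\ge K\,\frac m2\,\frac{\beta V}{4m}\Big(k-\frac12\Big)\dt^2\ge\frac{Km\beta V\dt^2}{32}.
\end{align*}

\emph{(c)} The reference system is $\dot x=0$. Let $k=\lceil\theta\rceil$. Apply Lemma~\ref{lem:lm} to the following vectors:
\begin{itemize}
\item the inputs $u_0,\dots,u_{i-1}$, with threshold $4\sqrt{\ln\theta}$;
\item the sums $\sum_{j<s}u_j$, for the multiples $s$ of $k$ in $[1,i]$, with threshold $0$.
\end{itemize}
The hypothesis holds because $i/\theta+i/k\le m/16$. Choose the sign of the resulting $\sigma$ so that $\sigma^\top u_i\ge0$. Consider~\eqref{eq:const} with
\[
b=\frac{\alpha\,\sigma}{4\sqrt{m\ln\theta}},\qquad\alpha=\min\Big\{\bar\eta,\frac\eta{\theta\dt}\Big\}\le\nu .
\]
Its speed is at most $\|b\|_1\le\sqrt m\,\nu\le V$. Since $\|u_j\|\le\sqrt m$, we have $|b^\top u_j|\le\alpha\le\bar\eta$ for $j<i$. Up to step $i$, the state is $0$ at every multiple of $k$, so $\|x_s\|\le(k-1)\dt\,\alpha\le\eta$ for all $s\le i$. Admissible noise can therefore make all these measurements zero. Then $r_i\ge K\dt\|b\|_1$, and $\|\sigma\|_1\ge m/2$ gives the claim.

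\emph{(d)} Take $\dot x=0$, $\cX=[-\eta,\eta]^2$, and $c=\frac\Lambda2((y)_1-\eta(u)_1)^2$. On $\cU\times\cX$, the gradient in $y$ has norm at most $2\Lambda\eta\le K$. Both states $(\pm\eta,0)$ are consistent with zero measurements, and both have optimal cost $0$. For one of them, the cost of $u_i$ is at least $\Lambda\eta^2/2$.\hfill$\square$

\section*{Proof of Corollary~\ref{cor:minimax}}
Take $i=T$ in Theorem~\ref{thm:lower}. Since $m\le T\le4m$, we have $\theta\le128$. Parts (b)--(d) bound $r^\star$ from below by an absolute multiple of each of the three terms of $\mathcal E$, and hence of their sum.

For the upper bound, use Theorem~\ref{thm:main} with $\gamma=2$ and $\mu=200\epsilon$. By~\eqref{eq:nu},
\[
\dt\,\nu\le2\min\{\dt\,\bar\eta,\eta\}+\beta V\dt^2/2 ,
\]
so $K\rho+\Lambda\eta^2$ is at most an absolute multiple of $\mathcal E$. By~\eqref{eq:small}, $\rho\le60V\dt$. The remaining terms of $\epsilon$ are thus at most
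\[
(3600+\kappa)\Lambda V^2\dt^2\le\frac{3600+\kappa}m\,\frac{\Lambda V}{K\beta}\,\mathcal E .
\]
Finally, $\kappa\le16m^2$ in general, and $\kappa\le16m$ for separable costs.\hfill$\square$

\section*{Proof of Proposition~\ref{prop:ex}}
Run the controller on $\omega\equiv1$ with exact measurements. We may assume that $r_i<\dt/2$ for $p\le i\le q$. The alternative gain is $\omega'(s)=\max\{-1,1-(s-t_p)_+\}$. Since $2\le t_q-t_p\le3$, it equals $1$ until $t_p$ and $-1$ from $t_q$ on.

In case~(a), $r_i=u_i\dt$, so $u_p=\dots=u_q=0$. The gain $\omega'$ produces the same data, and under it $r_q=\dt$.

In case~(b), $r_i=u_i\dt+u_i(1-u_i)$. For $p\le i\le q$, the first term forces $u_i<1/2$, and the second then forces $u_i<\dt$. Under these inputs, the two systems differ up to $t_q$ by at most $2\dt$ in velocity and $6\dt$ in state. Admissible noise thus makes the data for $\omega'$ equal to those for $\omega\equiv1$. Under $\omega'$, the optimal input at $t_q$ is $1$, and
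\[
r_q=(1-u_q)\dt+u_q(1-u_q)\ge\dt/2 .
\]
\hfill$\square$

\end{document}
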